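\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{observation}{Observation}

\newcommand{\F}{\mathbb{F}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bzero}{\mathbf{0}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\hG}{\widehat{G}}
\newcommand{\enc}{\mathsf{Enc}}
\newcommand{\sd}{\mathrm{SD}}
\DeclareMathOperator*{\E}{\mathbb{E}}

\title{Private Aggregation from Anonymous Messages:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that $n$ parties, each holding an element of an abelian group of order
$q$, want to reveal the sum of their inputs and nothing else. In the ``split
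and mix'' protocol of Ishai et al.\ (FOCS 2006), each of them anonymously sends
$m$ additive shares of its input. Ghazi, Manurangsi, Pagh and Velingker, and
independently Balle, Bell, Gasc\'on and Nissim, proved that
$m=O(1+\frac{\sigma+\log q}{\log n})$ shares give statistical security
$2^{-\sigma}$. The first proof studies the rank of a random matrix, and the
second the components of a random graph.

We give a proof of about one page that needs neither. It uses the orthogonality
of characters, the Cauchy--Schwarz inequality and a count of multisets. It
covers worst-case inputs, all $n\ge2$ and all finite abelian groups, with small
explicit constants.

We also give a short proof of the lower bound of Ghazi et al.\ for arbitrary
one-round protocols.
\end{abstract}

\section{Introduction}

In secure aggregation, $n$ parties hold inputs $x_1,\dots,x_n$ in a finite
abelian group $G$ of order $q$, such as the additive group of $\F_q$, and a
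server is to learn $x_1+\dots+x_n$. In the \emph{anonymized model} of Ishai et
al.~\cite{IKOS06}, the server sees every message but not who sent it. A protocol
is \emph{$\sigma$-secure} if any two inputs with equal sums produce transcripts
within statistical distance $2^{-\sigma}$.

The \emph{split and mix} protocol of~\cite{IKOS06} has each party send $m$
random group elements that add up to its input. The original analysis required
$m=\Theta(\log n+\sigma+\log q)$. The main theorem of Ghazi, Manurangsi, Pagh
and Velingker~\cite{GMPV20}, found independently by Balle, Bell, Gasc\'on and
Nissim~\cite{BBGN19b,BBGN20}, saves a factor of $\log n$. The purpose of this
paper is to give a simpler proof of that theorem.

\subsection{Our Results}

Throughout, $n,q\ge 2$ (otherwise there is nothing to hide), and logarithms are
in base $2$.

\paragraph{Upper bound.}
We prove \cite[Theorem~1]{GMPV20} in the following explicit form.

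\begin{theorem}[Upper bound for split and mix]\label{thm:upper}
Let $G$ be an abelian group of order $q$, and let $\sigma>0$. The $n$-party
split and mix protocol over $G$ is $\sigma$-secure whenever
\begin{equation}\label{eq:m}
  m\ \ge\ 4+\frac{4\sigma+2\log q}{\log n}.
\end{equation}
\end{theorem}

The whole proof is in Section~\ref{sec:upper}. It also yields the stronger
statement \cite[Theorem~3]{GMPV20} that the transcript is close to uniform
given its sum.

\paragraph{Lower bound.}
The second result of~\cite{GMPV20} says that no protocol does much better. It
too has a short proof, which is independent of the proof of
Theorem~\ref{thm:upper}.

\begin{theorem}[Lower bound for arbitrary protocols]\label{thm:lower}
For $\sigma\ge1$, every $\sigma$-secure $n$-party aggregation protocol over $G$
with one round of $m$ anonymous messages per party satisfies
$m=\Omega\big(1+\frac{\sigma}{\log(\sigma n)}+\frac{\log q}{\log n}\big)$.
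\end{theorem}

\paragraph{Discussion and comparison with earlier proofs.}
Both theorems are known, up to the constants, and our contribution is the
proofs. We are aware of two earlier proofs of the upper bound (see
Figure~\ref{fig:comparison}).

Ghazi et al.~\cite{GMPV20} apply Chebyshev's inequality to the number of
permutations that explain a transcript. They bound its second moment through
the rank deficit of a random matrix, show that a large deficit forces a pair of
``matching partitions'', and take a union bound over such pairs.

Balle et al.~\cite{BBGN19b,BBGN20} reduce worst-case inputs to random ones and
pass to a collision probability. They bound it in terms of $\E[q^{C}]$, where
$C$ is the number of components of the graph on $[n]$ generated by $m-1$ random
permutations. They then estimate the distribution of $C$ by an induction whose
step splits a sum into three ranges. The later analysis for imperfect
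shufflers~\cite{GKMNZ23} follows the same outline.

Our proof is also a second moment argument, but it is carried out in a basis
where all cross terms vanish. As a result there are no pairs of permutations to
compare, no linear system whose solutions must be counted, and no reduction to
random inputs. Nothing is lost in the constants: a more careful count in
Appendix~\ref{app:constants} slightly improves on the bound of Balle et al.

\begin{figure}[t]
\centering\small
\def\arraystretch{1.6}
\begin{tabular}{|l|c|l|}
\hline
\textbf{Reference} & \textbf{Messages per party} & \textbf{Core of the proof}\\
\hline\hline
Ishai et al.~\cite{IKOS06} & $O(\log n+\sigma+\log q)$ & leftover hash lemma\\
\hline
Ghazi et al.~\cite{GMPV20} (fields) &
$O\big(1+\frac{\sigma+\log q}{\log n}\big)$ & rank of a random matrix\\
\hline
Balle et al.~\cite{BBGN19b} ($n\ge19$, $m\ge4$, $\sigma\ge1$) &
$2+\frac{2\sigma+\log q}{\log(n/e)}$ & components of a random graph\\
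\hline
\emph{Theorem~\ref{thm:upper}} &
$4+\frac{4\sigma+2\log q}{\log n}$ & orthogonality of characters\\
\hline
\end{tabular}
\caption{Analyses of split and mix. Appendix~\ref{app:constants} recovers the
third row by our method.}
\label{fig:comparison}
\end{figure}

\subsection{Applications and Related Work}

\paragraph{Differential privacy.}
By \cite[Lemma~4.1]{BBGN19a}, a $\sigma$-secure protocol over $\mathbb{Z}_q$,
for a suitable $q=O(n^{3/2})$, gives an
$(\varepsilon,(1+e^\varepsilon)2^{-\sigma-1})$-differentially private protocol
in the shuffled model that sums numbers in $[0,1]$ with expected error
$O(1+1/\varepsilon)$ and the same communication. So, as
in~\cite{GMPV20,BBGN20}, Theorem~\ref{thm:upper} gives
$(\varepsilon,\delta)$-privacy at this error with
$O(1+\frac{\varepsilon+\log(1/\delta)}{\log n})$ messages of $O(\log n)$ bits.

\paragraph{Ideas taken from earlier analyses.}
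Both earlier proofs compare the transcript with the uniform distribution of the
same sum. The idea of shuffling the $j$-th shares separately for each $j$, and
leaving the last shares in place, is due to Balle et al. Our count of multisets
is close to the last step of the rank bound in~\cite{GMPV20}, which also bounds
a multinomial coefficient in terms of its number of parts.

\paragraph{Fourier analysis.}
Bounding statistical distance by Cauchy--Schwarz and Parseval is the method of
Diaconis and Shahshahani~\cite{DS81}. Benhamouda et al.~\cite{BDIR18} use
characters to study leakage from additive shares. Eberhard, Manners and
Mrazovi\'c~\cite{EMM19} combine Parseval with permutation symmetry to bound
Fourier coefficients in terms of inverse multinomial coefficients. We have not
seen these tools applied to split and mix.

\paragraph{Lower bounds.}
The field-dependent part of Theorem~\ref{thm:lower} is proved by the counting
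argument of~\cite{GMPV20}, which we only condense. For the security-dependent
part we keep two of their ideas, geometric weights on the marginals of an
encoding and an extremal choice of input, and we replace their case analysis of
permutations by a polynomial identity. Generating functions were used for a
different lower bound in the shuffled model in~\cite{GGKMPV20}.

\subsection{The Split and Mix Protocol}

Party $i$ draws $m-1$ independent uniform elements of $G$, appends the element
that brings their sum to $x_i$, and sends these $m$ shares. Let $\by_j\in G^n$
list the $j$-th shares of all parties. We call it the $j$-th \emph{column}.
Before any shuffling, $\by=(\by_1,\dots,\by_m)$ is thus a uniformly random
solution of
\begin{equation}\label{eq:shares}
  \by_1+\dots+\by_m=\bx .
\end{equation}

\subsection{Overview of Proofs}

\paragraph{Upper bound.}
We expand the indicator of~\eqref{eq:shares} in the characters of $G^n$. The
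characters that treat all parties alike see only the total sum, and together
they give the ideal distribution. Any other character has $N\ge n$ distinct
rearrangements. Shuffling a column replaces it by the average of these $N$
orthonormal functions, which divides its squared norm by $N$. It remains to add
up what survives $m-1$ shuffles.

\paragraph{Lower bound.}
We encode each party's messages in a polynomial close to $1$, so that the
transcript corresponds to the product of these polynomials. To first order the
product is a sum. Security then forces the polynomial to depend almost affinely
on the input. On a finite group this makes it almost independent of the input,
which conflicts with correctness unless $m$ is large.

\subsection*{Organization of the Rest of the Paper}
Section~\ref{sec:prelim} fixes notation. Sections~\ref{sec:upper}
and~\ref{sec:lower} contain the proofs of Theorems~\ref{thm:upper}
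and~\ref{thm:lower}, and Section~\ref{sec:conclusion} concludes. Neither proof
uses Appendix~\ref{app:constants}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Protocols and Security}

We use the model of~\cite{GMPV20}. Every party applies the same randomized
encoder $\enc\colon G\to[\ell]^m$ to its input, with independent randomness.
The \emph{transcript} is the list of all $nm$ messages in uniformly random
order, and $\cS_\bx$ is its distribution on input $\bx\in G^n$. In an
\emph{aggregation protocol}, the transcript always determines $\sum_i x_i$. The
protocol is \emph{$\sigma$-secure} if $\sd(\cS_\bx,\cS_{\bx'})\le2^{-\sigma}$
whenever $\sum_i x_i=\sum_i x_i'$, where $\sd$ is statistical (total variation)
distance.

\subsection{Characters}

For complex functions on a finite abelian group $H$, let
$\langle f,g\rangle=\E[f\overline g]$ and $\|f\|^2=\langle f,f\rangle$, where
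the expectation is over a uniform point of $H$. The \emph{density} of a
distribution on $H$ is $|H|$ times its mass function. Distributions with
densities $f$ and $g$ are at statistical distance $\frac12\E|f-g|$.

Let $\widehat H$ be the set of \emph{characters} of $H$, that is, homomorphisms
to the complex unit circle. We use the textbook facts that there are $|H|$
characters, that they are orthonormal, and that
\begin{equation}\label{eq:delta}
  \sum_{\chi\in\widehat H}\chi(h)=|H|\cdot\ind[h=0].
\end{equation}
The characters of $G^n$ are the tuples $\chi=(\chi_1,\dots,\chi_n)\in\hG^n$,
with $\chi(\bv)=\prod_i\chi_i(v_i)$. The \emph{orbit} $O_\chi$ is the set of
distinct rearrangements of the tuple $\chi$. The orbits partition $\hG^n$, and
$|O_\chi|=1$ exactly when $\chi_1=\dots=\chi_n$.

\section{Proof of Theorem~\ref{thm:upper}}\label{sec:upper}

Fix $\bx\in G^n$ and let $a=\sum_i x_i$. Let $\cU_a$ be the uniform
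distribution on those $\by\in(G^n)^m$ whose total $\Sigma\by$, the sum of all
$nm$ entries, equals $a$. Let $\cT_\bx$ be the distribution of the shares after
each of the first $m-1$ columns is shuffled by its own independent uniform
permutation. We prove two lemmas, in which the sums range over the orbits with
more than one element.

\begin{lemma}\label{lem:fourier}
$\displaystyle 4\,\sd(\cT_\bx,\cU_a)^2\le\frac1q\sum_{|O|>1}|O|^{2-m}$.
\end{lemma}

\begin{lemma}\label{lem:count}
If $\rho:=q\,n^{2-m/2}\le1$, then
$\displaystyle\frac1q\sum_{|O|>1}|O|^{2-m}\le\rho$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Condition~\eqref{eq:m} says that $\rho\le2^{-2\sigma}$. Shuffling all $nm$
entries turns $\cT_\bx$ into $\cS_\bx$, preserves $\cU_a$, and cannot increase
statistical distance. So the lemmas give
\[
  \sd(\cS_\bx,\cU_a)\le\sd(\cT_\bx,\cU_a)\le2^{-\sigma-1}.
\]
This holds for every $\bx$ with sum $a$, and the triangle inequality finishes
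the proof.
\end{proof}

\subsection{Bounding Statistical Distance via Orthogonality}

\begin{proof}[Proof of Lemma~\ref{lem:fourier}]
By~\eqref{eq:shares} and~\eqref{eq:delta}, the unshuffled shares have density
\[
  q^n\cdot\ind[\by_1+\dots+\by_m=\bx]
  =\sum_{\chi\in\hG^n}\chi(\by_1)\cdots\chi(\by_{m-1})\,\chi(\by_m-\bx).
\]
Shuffling column $j$ averages the density over all permutations of $\by_j$.
This replaces $\chi(\by_j)$ by $A_\chi(\by_j)$, where
$A_\chi=\frac1{|O_\chi|}\sum_{\chi'\in O_\chi}\chi'$. Hence $\cT_\bx$ has
density
\[
  f=\sum_{\chi\in\hG^n}F_\chi,\qquad
  F_\chi(\by)=A_\chi(\by_1)\cdots A_\chi(\by_{m-1})\,\chi(\by_m-\bx).
\]
Inner products of the $F_\chi$ factor over the columns. The last column
therefore makes the $F_\chi$ pairwise orthogonal. Also $\|A_\chi\|^2=1/|O_\chi|$
by orthonormality, so $\|F_\chi\|^2=|O_\chi|^{1-m}$.

If $|O_\chi|=1$, say $\chi=(\psi,\dots,\psi)$, then
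$F_\chi(\by)=\psi(\Sigma\by-a)$. By~\eqref{eq:delta}, these $q$ terms add up to
$u(\by)=q\cdot\ind[\Sigma\by=a]$, which is the density of $\cU_a$. Both $f$ and
$u$ vanish outside the set $\{\Sigma\by=a\}$, which has measure $1/q$. By
Cauchy--Schwarz and orthogonality,
\[
  4\,\sd(\cT_\bx,\cU_a)^2=\big(\E|f-u|\big)^2\le\frac1q\|f-u\|^2
  =\frac1q\sum_{\chi:\,|O_\chi|>1}|O_\chi|^{1-m}
  =\frac1q\sum_{|O|>1}|O|^{2-m}.\qedhere
\]
\end{proof}

\subsection{Counting Orbits}

\begin{proof}[Proof of Lemma~\ref{lem:count}]
An orbit with $|O|>1$ is specified by $k+1$ distinct elements of $\hG$, where
$1\le k<n$, and their multiplicities $n_0,\dots,n_k\ge1$, which sum to $n$. For
a given $k$ there are thus at most $\binom q{k+1}n^k\le q\,(qn/2)^k$ orbits.
Each has size
\[
  |O|=\frac{n!}{n_0!\cdots n_k!}\ \ge\ \frac{n!}{(n-k)!}
  \ \ge\ (n!)^{k/n}\ \ge\ n^{k/2}.
\]
The first inequality applies $s!\,t!\le(s+t-1)!$, valid for $s,t\ge1$, a total
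of $k$ times. The second holds because $n!/(n-k)!$ is the product of the $k$
largest of the $n$ factors of $n!$. The third is
$(n!)^2=\prod_{i=1}^n i(n+1-i)\ge n^n$. Since $\rho\le1$ forces $m>2$,
\[
  \frac1q\sum_{|O|>1}|O|^{2-m}
  \le\sum_{k\ge1}\Big(\frac{qn}2\Big)^k n^{(2-m)k/2}
  =\sum_{k\ge1}\Big(\frac\rho2\Big)^k\le\rho.\qedhere
\]
\end{proof}

\section{Lower Bound Proofs}\label{sec:lower}

Fix any aggregation protocol with $m\ge1$ messages per party.
Theorem~\ref{thm:lower} combines the next two bounds.

\begin{theorem}\label{thm:field}
If the protocol is $1$-secure, then $q^{n-1}\le2n^{nm}$.
\end{theorem}

\begin{theorem}\label{thm:security}
There are inputs $\bx,\bx'$ with equal sums and
$\sd(\cS_\bx,\cS_{\bx'})\ge\frac15(5nm)^{-m}$.
\end{theorem}

For comparison, \cite{GMPV20} obtains the distance $(10nm)^{-5m}$ for $n\ge3$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Theorem~\ref{thm:field} gives
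$\frac{\log q}{\log n}\le\frac{nm+1}{n-1}\le3m$. Theorem~\ref{thm:security}
gives $\sigma\le2m\log(5nm)$, so either $m\ge\sigma$ or
$m\ge\sigma/(2\log(5n\sigma))$.
\end{proof}

From now on we regard $\enc(b)$ as a multiset. Both bounds use the following
remark from~\cite{GMPV20}.

\begin{observation}\label{obs:disjoint}
No multiset is a possible encoding of two different inputs.
\end{observation}

\begin{proof}
Otherwise, adding $n-1$ encodings of $0$ to it would give a transcript that
does not determine the sum.
\end{proof}

\subsection{Field-Dependent Bound}

\begin{proof}[Proof of Theorem~\ref{thm:field}]
Draw $T\sim\cS_\bzero$. For each of the $q^{n-1}$ inputs $\bx$ with sum $0$,
security puts $T$ in the support of $\cS_\bx$ with probability at least $1/2$.
On the other hand, there are $n^{nm}$ ways to assign the messages of $T$ to
senders, and by Observation~\ref{obs:disjoint} each is consistent with at most
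one input. So $T$ lies in at most $n^{nm}$ of these supports. Taking
expectations gives $q^{n-1}/2\le n^{nm}$.
\end{proof}

\subsection{Security-Dependent Bound}

\begin{proof}[Proof of Theorem~\ref{thm:security}]
For a real polynomial $P$ in $z_1,\dots,z_\ell$, let $\|P\|_1$ be the sum of
the absolute values of its coefficients, so that
$\|PQ\|_1\le\|P\|_1\|Q\|_1$. Put $\lambda=1/(5nm)$. For a multiset $M$ of
messages and an input $b\in G$, define
\[
  W_M=\prod_{y\in M}(1+\lambda z_y),\qquad
  P_b=\E\big[W_{\enc(b)}\big],\qquad \Delta_b=P_b-P_0 .
\]
A product $Q$ of at most $n$ of the $P_b$ has nonnegative coefficients,
constant term $1$, and norm at most $(1+\lambda)^{nm}\le e^{1/5}<5/4$. Hence
\begin{equation}\label{eq:near}
  \|Q-1\|_1\le1/4 .
\end{equation}
By independence, $\prod_iP_{x_i}=\E_{T\sim\cS_\bx}[W_T]$. Since also
$\|W_T\|_1\le5/4$, any two inputs satisfy
\begin{equation}\label{eq:sd}
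  \Big\|\prod_iP_{x_i}-\prod_iP_{x_i'}\Big\|_1
  \le\frac52\,\sd(\cS_\bx,\cS_{\bx'}).
\end{equation}

Choose $b$ to maximize $D=\|\Delta_b\|_1$. For every $c\in G$, the coefficients
of degree $m$ in $P_c$ are $\lambda^m$ times the probabilities of the multisets
that $\enc(c)$ outputs. So Observation~\ref{obs:disjoint} gives
$D\ge2\lambda^m$. Take $\bx=(b,b,0,\dots,0)$ and $\bx'=(2b,0,\dots,0)$. Then
\[
  \prod_iP_{x_i}-\prod_iP_{x_i'}
  =\Delta_b\cdot P_bP_0^{n-2}+\Delta_b\cdot P_0^{n-1}
   -\Delta_{2b}\cdot P_0^{n-1}.
\]
By~\eqref{eq:near} and the choice of $b$, the right side is within $3D/4$ of
$2\Delta_b-\Delta_{2b}$, whose norm is at least $2D-D=D$. The left side thus
has norm at least $D/4\ge\lambda^m/2$, and~\eqref{eq:sd} gives
$\sd(\cS_\bx,\cS_{\bx'})\ge\lambda^m/5$.
\end{proof}

\section{Conclusion and Open Questions}\label{sec:conclusion}

The security of split and mix comes down to one fact: a shuffle divides the
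squared norm of a character by the size of its orbit. This also explains where
the random graph of~\cite{BBGN19b} has gone. The sum $\sum_\chi|O_\chi|^{1-m}$
is the expected number of tuples fixed by $m-1$ random permutations. A tuple is
fixed exactly when it is constant on each component of their graph, so this sum
equals $\E[q^C]$. Summing over tuples first avoids the distribution of $C$
altogether.

Our arguments leave two gaps from~\cite{GMPV20} as they were.
Theorems~\ref{thm:upper} and~\ref{thm:lower} match when $\sigma\le n^{O(1)}$,
and it would be interesting to know whether $\Omega(\sigma/\log n)$ messages
are needed for all $\sigma$. Also, Theorem~\ref{thm:lower} counts messages, so
it does not determine the optimal number of bits.

\appendix

\section{Sharper Constants}\label{app:constants}

Let $\theta=q\,(e/n)^{m-2}$. For $n\ge19$, $m\ge4$ and $\theta\le1/4$, Balle et
al.~\cite[Corollary~3.1]{BBGN19b} show that inputs with equal sums satisfy
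$\sd(\cT_\bx,\cT_{\bx'})\le\sqrt\theta$. A finer count of orbits turns
Lemma~\ref{lem:fourier} into the following bound, which is smaller because
$6<e^{m-2}$.

\begin{proposition}\label{prop:sharp}
If $m\ge4$ and $\theta\le1$, then any inputs $\bx,\bx'$ with equal sums satisfy
\[
  \sd(\cS_\bx,\cS_{\bx'})\le\sd(\cT_\bx,\cT_{\bx'})\le\sqrt{6q/n^{m-2}} .
\]
\end{proposition}

For example, with $n=10^4$, $q=2^{32}$ and $\sigma=40$, it suffices to send
$11$ messages, where~\cite{BBGN19b} uses $12$.

\begin{proof}
Put $r=m-2\ge2$. By Lemma~\ref{lem:fourier} and the triangle inequality, it
suffices to show that $\frac1q\sum_{|O|>1}|O|^{-r}\le6q/n^r$.

Specify an orbit by a most frequent element ($q$ choices), the set of its
$k\ge1$ other elements (at most $q^k/k!$ choices), and the multiplicities
$n_1,\dots,n_k$ of the latter. The remaining multiplicity $n_0$ is at least
every $n_i$. The ratio $(n-k)!/n_0!$ is a product of $\sum_{i=1}^k(n_i-1)$
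consecutive integers starting at $n_0+1$. Cut it into runs of lengths $n_i-1$.
The $t$-th number in the $i$-th run is at least $n_0+t\ge n_i+t$, so
\[
  |O|=\frac{n!}{(n-k)!}\cdot\frac{(n-k)!}{n_0!\,n_1!\cdots n_k!}
  \ \ge\ \frac{n!}{(n-k)!}\prod_{i=1}^k\prod_{t=1}^{n_i-1}\frac{n_i+t}{1+t}
  \ \ge\ e\Big(\frac ne\Big)^k\prod_{i=1}^k\Big(\frac32\Big)^{n_i-1}.
\]
The last step uses $\frac{n_i+t}{1+t}\ge\frac{2t+1}{t+1}\ge\frac32$ and
$\prod_{j=0}^{k-1}(1-\frac jn)\ge k!/k^k\ge e^{1-k}$.

Now raise this to the power $-r$ and let each of $n_1,\dots,n_k$ range over all
positive integers. Since $\sum_{t\ge0}(2/3)^{rt}\le9/5$ and $\theta\le1$,
\[
  \frac1q\sum_{|O|>1}|O|^{-r}
  \le e^{-r}\sum_{k\ge1}\frac{(9\theta/5)^k}{k!}
  \le e^{-r}\big(e^{9/5}-1\big)\,\theta\le\frac{6q}{n^r}.\qedhere
\]
\end{proof}

\end{document}
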